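# The price of an unknown noise level in prediction bounds for the PLS estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian linear model with a fixed design, Castelli, Gannaz and Marteau bounded the prediction error of Partial Least Squares (PLS) with $K$ components by twice a Krylov approximation error plus a variance term. They need either a signal-to-noise assumption or a Ridge penalty tuned with the noise level $\tau$, and they suggest tuning it from the data. We show that, on some designs of rank $n$, no estimator satisfies their bound for all signals and all noise levels, and we compute what is lost.

For every design of rank $n$ and every leading constant, the remainder must be at least $\tau^2$ times an explicit quantile attached to the fit of PLS on pure noise. One estimator attains this value, up to a factor $1+\eta$, a variance term of the usual kind and a small loss of confidence. For fixed $K$ and a fixed confidence level of at least $3/4$, knowing $\tau$ only within a factor $M$ multiplies the variance term by order $\min(M,\sqrt n)$ in the worst case. On Gaussian designs with $K$ sufficiently weak factors and $p/n\to\phi\ge1$, the critical leading constant tends to $1+\phi+\dots+\phi^K$.

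***Keywords***: *Partial least squares; lower bounds; unknown variance; oracle inequality; Ridge regularization*

## 1. Introduction

Consider the linear model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\tau^2I_n),\tag{1}$$
where $X\in\mathbb R^{n\times p}$ is deterministic, and where $\beta\in\mathbb R^p$ and $\tau>0$ are unknown. We are mainly interested in designs of rank $n$, the usual situation when $p\ge n$.

The PLS estimator regresses $Y$ on $K$ directions computed from both $X$ and $Y$. Castelli, Gannaz and Marteau (2024), hereafter CGM, proved two non-asymptotic bounds of the form
$$\frac1n\|X\tilde\beta-X\beta\|^2\le 2\times(\text{Krylov approximation error})+\frac{\tau^2}{n}\times(\text{variance factor}).$$
The first concerns PLS itself. This estimator does not use $\tau$, but the bound needs a large signal-to-noise ratio. The second concerns a Ridge version of PLS. It holds at every signal-to-noise ratio, but the penalty is proportional to $\tau^2$. CGM propose a data-driven calibration, such as cross-validation, to remove this dependence.

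This paper determines how far the two results can be merged. Our lower bounds hold for all estimators, and hence for all calibration rules. They concern inequalities required, as in CGM, for every signal with linearly independent Krylov components. There are four conclusions.

1. For each design of rank $n$, the price of an unknown $\tau$ can be read from PLS run on pure noise. A quantile of the ratio between the total and residual sums of squares gives a critical leading constant. Below it, an explicit additional remainder is unavoidable. Above it, a simple calibration of Ridge PLS succeeds, with a small loss of confidence.
2. Fix $K$ and a confidence level of at least $3/4$. If $\tau$ is known to lie in $[1,M]$, the variance factor has to be multiplied by order $\min(M,\sqrt n)$ on the worst design, and this order suffices.
3. There is no price under a signal-to-noise assumption weaker than that of CGM. Its threshold cannot be lowered, except by a factor depending on $K$ and on the confidence level.
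4. On Gaussian designs with $K$ factors of distinct strengths of order $n^\vartheta$ and $p/n\to\phi>1$, the leading constant 2 is attainable for $\vartheta>1/2$. For $\vartheta<1/2$, outside finitely many values, it forces a remainder of order $\tau^2$.

Section 2 introduces the estimators and reviews earlier work. The lower bounds are stated in Section 3 and the matching upper bounds in Section 4. Section 5 treats spiked designs. All proofs are in Appendices A to D.

We keep the notation of CGM: $\Sigma=X^TX/n$, $\hat\sigma=X^TY/n$ and $\sigma=\Sigma\beta$. For a symmetric positive semi-definite matrix, $\rho(\cdot)$ and $\rho_{\min}(\cdot)$ are the extreme eigenvalues and $\mathrm{Cond}(\cdot)$ is their ratio. The column space of $G$ is $[G]$. The letter $\xi$ denotes a standard Gaussian vector of $\mathbb R^n$.

## 2. The PLS estimator

### 2.1. Krylov representation and regularization

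Let $\hat G=(\hat\sigma,\Sigma\hat\sigma,\dots,\Sigma^{K-1}\hat\sigma)$ and $\hat\Theta=\hat G^T\Sigma\hat G$. The PLS estimator $\hat\beta_K$ is the least squares estimator over $[\hat G]$ (Helland, 1990). For $v>0$, the Ridge PLS estimator of CGM is
$$\hat\beta(v)=\hat G\big(\hat\Theta+\mathrm{diag}(\alpha_1,\dots,\alpha_K)\big)^{-1}\hat G^T\hat\sigma,\qquad \alpha_i=v\,\frac Kn\,\rho(\Sigma)^i\,\mathrm{Tr}(\Sigma^i).$$
We set $\hat\beta(0)=\hat\beta_K$.

Replacing $\hat\sigma$ by $\sigma$ gives the population matrices $G$ and $\Theta$. Put $D=\mathrm{diag}(\Theta)$, $R=D^{-1/2}\Theta D^{-1/2}$ and $\Lambda=\Theta^{-1}G^T\sigma$. For $\delta\in(0,1)$, CGM use two assumptions.

**Assumption A.1.** *The matrix $\Theta$ is invertible.*

**Assumption A.2.** *For $i=1,\dots,K$,*
$$\rho_{\min}(R)\,\sigma^T\Sigma^{2i-1}\sigma\ge128\ln(6K/\delta)\,\frac{\tau^2}nK\rho(\Sigma)^i\,\mathrm{Tr}(\Sigma^i).$$

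Define the bias and two variance factors:
$$B(\beta)=\frac1n\inf_{w\in[G]}\|X(\beta-w)\|^2,\qquad W(\beta)=K\sum_{i=1}^K\Lambda_i^2\,\rho(\Sigma)^i\,\mathrm{Tr}(\Sigma^i),$$
$$V(\beta)=\mathrm{Cond}(R)^4\,\mathrm{Cond}(D)\,\|\Lambda\|^2K\sum_{i=1}^K\rho(\Sigma)^i\,\mathrm{Tr}(\Sigma^i).$$
Clearly $W\le V$. Under Assumption A.1, Theorem 4.1 of CGM states that, with probability at least $1-\delta$,
$$\frac1n\|X\tilde\beta-X\beta\|^2\le2B(\beta)+C_{K,\delta}\frac{\tau^2}nV(\beta)\tag{2}$$
for $\tilde\beta=\hat\beta(c_{K,\delta}\tau^2)$. Their statement has a maximum of two terms, of which the first always dominates by Lemma A.1 below. Their Theorem 3.1 implies (2) for $\tilde\beta=\hat\beta_K$ when Assumption A.2 also holds.

### 2.2. Adaptation to the noise level

An *estimator* is a measurable function of $Y$. It may depend on $X$, $K$ and $\delta$, but not on $(\beta,\tau)$. A *randomized* estimator may also use independent random variables, for instance random folds.

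Let $L\ge1$ and let $U$ be a finite nonnegative function of $\beta$. We say that $\tilde\beta$ **satisfies $\mathsf O(L,U,\delta)$ on a set $\mathcal T\subset(0,\infty)$** if
$$\mathbb P_{\beta,\tau}\Big(\frac1n\|X\tilde\beta-X\beta\|^2\le L\,B(\beta)+\tau^2U(\beta)\Big)\ge1-\delta$$
for every $\tau\in\mathcal T$ and every $\beta$ satisfying Assumption A.1. The Ridge bound of CGM is the case where $\mathcal T$ is a single point.

To our knowledge, this adaptation problem has not been settled for PLS. The 2026 revision of CGM still leaves the calibration open. Krämer and Sugiyama (2011) observe numerically that the naive estimator based on PLS residuals underestimates the noise level. Hucker and Reiß (2024) analyse early stopping of conjugate gradients, and the error on the noise level enters their bound. Lu, Goodhill and Hu (2026) minimize a leave-one-out criterion over the Krylov space. Their guarantees concern the out-of-sample risk under a random design, and not all signals on a given design.

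The closest lower bound comes from sparse regression. An unknown variance is harmless for collections of models of moderate complexity (Baraud, Giraud and Huet, 2009). However, Verzelen (2012) proved that one cannot adapt to both the variance and the sparsity $k$ when $k\log(p/k)$ is large compared with $n$; see Proposition 2.2 of Giraud, Huet and Verzelen (2012). We borrow from this literature the device of imitating noise by a random signal. We also use the vanishing-noise argument behind the veto of Bakushinskii (1984), whose statistical versions are discussed by Becker (2011). For PLS the obstruction appears with a single component, and its size can be identified design by design.

## 3. Theoretical results

### 3.1. Non-asymptotic lower bounds

Let $d(y)$ be the norm of the residual of $K$-component PLS applied to the response $y$. With $A=XX^T/n$,
$$d(y)=\min_{u\in\mathbb R^K}\Big\|y-\sum_{i=1}^Ku_iA^iy\Big\|.$$
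Apply this to pure noise, and set
$$Z_L=\frac1n\Big(\|\xi\|-\sqrt L\,d(\xi)\Big)_+^2,\qquad \Omega_L(\delta)=\min\{t\ge0:\ \mathbb P(Z_L>t)\le\delta\},$$
$$L^*(\delta)=\min\big\{L\ge1:\ \mathbb P\big(\|\xi\|^2>L\,d(\xi)^2\big)\le\delta\big\},$$
with $\min\emptyset=\infty$. Then $\Omega_L(\delta)=0$ if and only if $L\ge L^*(\delta)$. These quantities involve neither $\beta$ nor $\tau$, so they can be evaluated by simulation from $X$.

**Theorem 3.1.** *Let $X$ have rank $n$, let $L\ge1$ and $\delta\in(0,1)$. If an estimator satisfies $\mathsf O(L,U,\delta)$ on $(0,\infty)$, then*
$$U(\beta)\ge\Omega_L(\delta)$$
*for every $\beta$ satisfying Assumption A.1. For a randomized estimator and $\delta<1/2$, the same holds with $\Omega_L(2\delta)$.*

The conclusion holds at every such $\beta$, including those with no bias and a small variance factor.

Our second lower bound uses only two noise levels. It persists under the following assumption when $t$ is small.

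**Assumption A.3($t$).** *For $i=1,\dots,K$,*
$$\rho_{\min}(R)\,\sigma^T\Sigma^{2i-1}\sigma\ge t\,\frac{\tau^2}nK\,\mathrm{Tr}(\Sigma^{2i}).$$

**Theorem 3.2.** *Let $K\ge1$ and $L\ge1$. There is $c>0$, depending only on $(K,L)$, such that the following holds for all $\delta\le1/4$, $M\ge2$ and $n\ge2^{13}LK^2$.*

*(i) There is an $n\times n$ design of rank $n$ on which any estimator, randomized or not, that satisfies $\mathsf O(L,\Gamma V/n,\delta)$ on $\{1,M\}$ has*
$$\Gamma\ge c\,\min(M,\sqrt n).$$
*This remains true if the inequality is required only for the pairs $(\beta,\tau)$ that also satisfy Assumption A.3($c$).*

*(ii) If $K\ge2$, there is an $n\times n$ design of rank $n$ on which any estimator, randomized or not, that satisfies $\mathsf O(L,\Gamma W/n,\delta)$ on $\{1,M\}$ has*
$$\Gamma\ge c\,\min(M,n).$$

### 3.2. Discussion

Take $M=\sqrt n$ in Theorem 3.2(i). The design then carries a signal with no bias, for which (2) gives an error of order $\tau^2/\sqrt n$. Without knowledge of $\tau$, the bound must be inflated to order $\tau^2$, which is the error of interpolation. Thus no calibration rule yields (2) on all designs. Replacing the leading constant 2 by a larger fixed number does not help.

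Part (ii) clarifies the role of the condition numbers. When $\tau$ is known, $V$ can be replaced by $W$, which contains none (Proposition 4.1). When $\tau$ is unknown and $K\ge2$, this replacement raises the worst-case price from $\sqrt n$ to $n$.

Both theorems express a conflict between two regimes. As $\tau\to0$, the inequality asks the estimator to fit noiseless data as well as PLS does, up to the factor $L$. If PLS fits most of a pure noise vector, the estimator is then forced to fit noise too.

Two features of the setting are therefore essential. The design must have rank $n$. The inequality must also be required, as it is in CGM, at signals whose variance factor is of order $n$ or more. Proposition 4.6 shows that the obstruction disappears if either feature is dropped.

## 4. Estimation with a data-driven Ridge PLS estimator

For $\gamma\in(0,1)$, write $\ell_\gamma=5\ln(8K/\gamma)$. Our basic tool is a bound that holds along the whole regularization path.

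**Proposition 4.1.** *Let $X$ be any design and suppose that Assumption A.1 holds. With probability at least $1-\gamma$, for all $v>0$ and all $\eta\in(0,1]$,*
$$\frac1n\|X\hat\beta(v)-X\beta\|^2\le(1+\eta)B(\beta)+\Big(\frac{3\ell_\gamma\tau^2}{\eta}+v+\frac{4\ell_\gamma^2\tau^4}{v}\Big)\frac{W(\beta)}n.\tag{3}$$

Let $\mathrm{RSS}(v)=\|Y-X\hat\beta(v)\|^2$ and $\hat\tau^2=\mathrm{RSS}(0)/n$. We start from the plug-in estimator $\hat\beta(\hat\tau^2)$ and correct it when its residual is too large, in the spirit of the discrepancy principle. The first correction moves it towards the interpolator $X^+Y$:
$$\hat\beta^{\rm proj}_L=w\,\hat\beta(\hat\tau^2)+(1-w)X^+Y,\qquad w=\min\bigg(1,\sqrt{\frac{L\,\mathrm{RSS}(0)}{\mathrm{RSS}(\hat\tau^2)}}\bigg),$$
with $0/0=1$. It matches Theorem 3.1 on every design.

**Theorem 4.2.** *Let $X$ have rank $n$, let $L\ge1$ and $\delta,\gamma\in(0,1)$. Suppose that Assumption A.1 holds. With probability at least $1-\delta-\gamma$, for all $\eta\in(0,1]$,*
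$$\frac1n\|X\hat\beta^{\rm proj}_L-X\beta\|^2\le(1+\eta)\Big(L\,B(\beta)+\tau^2\Omega_L(\delta)\Big)+\frac{CL\ell_\gamma^2}{\eta^2}\,\frac{\tau^2}nW(\beta),$$
*where $C$ is an absolute constant.*

The second correction stays within the family of CGM. For $h>1$, let
$$\hat\beta^{\rm cal}_h=\begin{cases}\hat\beta(\hat\tau^2)&\text{if }\mathrm{RSS}(\hat\tau^2)\le h\,\mathrm{RSS}(0),\\ \hat\beta_K&\text{otherwise.}\end{cases}$$

**Theorem 4.3.** *Let $X$ have rank $n$, let $\delta,\gamma\in(0,1)$, and let $L^*(\delta)\le L_0<h<L$. Suppose that Assumption A.1 holds. With probability at least $1-\delta-\gamma$,*
$$\frac1n\|X\hat\beta^{\rm cal}_h-X\beta\|^2\le L\,B(\beta)+C\Big(\frac K\gamma\Big)^3\frac{\tau^2}nW(\beta),$$
*where $C$ depends only on $(L_0,h,L)$.*

So a data-driven penalty attains every leading constant above the critical one. The same rule attains the constant 2 on all designs once the signal is strong enough.

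**Theorem 4.4.** *Suppose that Assumptions A.1 and A.3($t$) hold with $t=45\ln(8K/\delta)$. With probability at least $1-\delta$,*
$$\frac1n\|X\hat\beta^{\rm cal}_{7/4}-X\beta\|^2\le2B(\beta)+C\ell_\delta^2\,\frac{\tau^2}nW(\beta),$$
*where $C$ is an absolute constant.*

This assumption follows from Assumption A.2, because $\mathrm{Tr}(\Sigma^{2i})\le\rho(\Sigma)^i\mathrm{Tr}(\Sigma^i)$. For $i=1$, the two sides differ by a factor of order $\sqrt n$ on the design of Theorem 3.2(i) with $M=\sqrt n$. That theorem also shows that $t$ cannot be lowered to a small constant depending on $K$.

Next, the orders in Theorem 3.2 are attained.

**Corollary 4.5.** *Let $X$ have rank $n$. There is $C$, depending only on $(K,\delta)$, such that:*

*(i) for $M\ge1$, the estimator $\hat\beta(M)$ satisfies $\mathsf O(2,CMW/n,\delta)$ on $[1,M]$;*

*(ii) the estimator $\hat\beta_1^{\rm proj}$ satisfies $\mathsf O(2,U,\delta)$ on $(0,\infty)$, with $U=C\big(W+\min(V^2,n)\big)/n$.*

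We have $\min(V^2,n)\le\sqrt n\,V$, and $W\ge1$ by Lemma A.1. For fixed $K$ and $\delta\le1/4$, the worst-case price is therefore of exact order $\min(M,\sqrt n)$ for $V$. When $K\ge2$, it is of exact order $\min(M,n)$ for $W$. In particular, for $M\le\sqrt n$, no rule improves in worst-case order on the fixed choice $v=M$, the geometric mean of the two extreme variances.

We end with the two easy cases announced in Section 3.2.

**Proposition 4.6.** *Suppose that Assumption A.1 holds. In each of the following cases, a data-driven choice of $v$ makes $\hat\beta(v)$ satisfy (2), with $W$ in place of $V$, with probability at least $1-\delta$ for every $\tau>0$:*

*(i) $X$ has rank smaller than $n$;*

*(ii) the bound is required only when $W(\beta)\le n/(64\ell_\delta)$.*

## 5. Illustration on spiked designs

Fix $K$ and consider a sequence of designs of rank $n$. Let $\lambda_1\ge\dots\ge\lambda_n$ be the positive eigenvalues of $\Sigma$.

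**Assumption A.4.** *For some $\vartheta\in(0,1]$ and $c_1>\dots>c_K>0$, we have $\lambda_k/n^\vartheta\to c_k$ for $k\le K$. The other eigenvalues are bounded, and their empirical distribution converges to a measure $\mu$ with infinite support.*

**Theorem 5.1.** *Suppose that Assumption A.4 holds and that $1/(2\vartheta)\notin\{1,\dots,K\}$. Put $m=\min(K,\lfloor1/(2\vartheta)\rfloor)$ and*
$$\frac1{L_\infty}=\min\Big\{\int q^2\,d\mu:\ \deg q\le m,\ q(0)=1\Big\}.$$
*Then, for all $\delta\in(0,1)$ and $L\ge1$,*
$$L^*(\delta)\to L_\infty,\qquad \Omega_L(\delta)\to\Big(1-\sqrt{L/L_\infty}\Big)_+^2.$$
*In particular, let $X$ have independent centered Gaussian rows with covariance $I_p+n^\vartheta\sum_{k\le K}c_kv_kv_k^T$, where the $v_k$ are orthonormal. If $p\ge n$ and $p/n\to\phi\in[1,\infty)$, then Assumption A.4 holds almost surely and*
$$L_\infty=1+\phi+\dots+\phi^m.$$

Consider a signal with nonzero coordinates on exactly the $K$ leading eigenvectors of $\Sigma$. It has $B=0$, and $W=O(n^{1-\vartheta})$ by Lemma A.1(i). When $\tau$ is known, Proposition 4.1 gives an error of order $\tau^2n^{-\vartheta}$, within an inequality whose leading constant is arbitrarily close to 1.

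When $\tau$ is unknown, Theorem 4.3 keeps this rate for $L>L_\infty$. For $L<L_\infty$, Theorem 3.1 shows that the remainder cannot tend to zero.

Strong factors ($\vartheta>1/2$) thus make adaptation free, and the critical constant grows by steps as the factors weaken. For instance, $K=2$, $\phi=4$ and $\vartheta<1/4$ give $L_\infty=21$. Any adaptive inequality with leading constant 2 then has a remainder of at least $0.47\,\tau^2$ for large $n$.

## 6. Conclusion

The bound of CGM can dispense with the signal-to-noise assumption or with the knowledge of $\tau$, but in general not with both. On a design of rank $n$, the cost is governed by the fit of PLS on pure noise. It can be simulated before the response is observed, and simple corrections of the Ridge PLS estimator match it.

Our results are in probability and for a fixed design. We have not optimized the dependence on $K$ in Theorems 3.2 and 4.3.

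## A. Preliminary technical results

### A.1. Spectral representation

Put $f=X\beta$ and $\rho=\rho(\Sigma)$. We work in an orthonormal basis in which $A=XX^T/n=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$. Note that $\mathrm{Tr}(A^i)=\mathrm{Tr}(\Sigma^i)$. For $u\in\mathbb R^K$, let
$$P_u=\sum_{i=1}^Ku_iA^i,\qquad N(u)^2=K\sum_{i=1}^Ku_i^2\rho^i\,\mathrm{Tr}(A^i).$$
Then $XGu=P_uf$, $X\hat Gu=P_uY$ and $W=N(\Lambda)^2$. Moreover,
$$n\Theta_{ij}=f^TA^{i+j}f,\qquad n(\Theta\Lambda)_i=f^TA^if.$$
The fit $X\hat\beta(v)$ equals $P_{\hat u}Y$, where $\hat u$ minimizes
$$J(u)=\|Y-P_uY\|^2+vN(u)^2.\tag{4}$$

Let $Q=I-P_\Lambda$ and $b=\|Qf\|=d(f)$, so that $b^2=nB(\beta)$. Let $\Pi$ and $\Pi_+$ be the orthogonal projectors onto $\mathrm{span}(Af,\dots,A^Kf)$ and $\mathrm{span}(f,Af,\dots,A^Kf)$. The normal equations read $\Pi Qf=0$.

Finally, let $g(y)=(\|y\|^2-d(y)^2)^{1/2}$ be the norm of the PLS fit of $y$. It is the smallest nonnegative number such that $y^TP_uy\le g(y)\|P_uy\|$ for all $u$.

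The first part of the next lemma is the classical link between PLS and orthogonal polynomials; see Blazère, Gamboa and Loubes (2014).

**Lemma A.1.** *Suppose that Assumption A.1 holds, and let $\mu_f=\sum_j\lambda_jf_j^2\delta_{\lambda_j}$.*

*(i) We have $1-\sum_i\Lambda_ix^i=\prod_{k=1}^K(1-x/\theta_k)$, where the $\theta_k$ lie in the convex hull of the support of $\mu_f$. If $\mu_f$ has exactly $K$ atoms, these are the $\theta_k$. In all cases $|\Lambda_i|\rho^i\ge1$.*

*(ii) We have $K^2\le K\sum_i\mathrm{Tr}(A^i)/\rho^i\le W$ and $\mathrm{Tr}(P_\Lambda^2)\le W$.*

*(iii) For all $s\in\mathbb R^K$, $\;K\|s\|\sum_i\mathrm{Tr}(A^i)\le V\,\|P_s\|_{\rm op}$.*

*Proof.* (i) By Assumption A.1, $\mu_f$ has at least $K$ atoms. By the normal equations, $q(x)=1-\sum_i\Lambda_ix^i$ is orthogonal in $L^2(\mu_f)$ to all polynomials of degree less than $K$. If there are exactly $K$ atoms, $q$ vanishes on them. Otherwise $q$ is a nonzero multiple of the $K$-th orthogonal polynomial, which has $K$ zeros in the convex hull of the support. Since $0<\theta_k\le\rho$, expanding the product gives $|\Lambda_i|\ge\rho^{-i}$.

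(ii) The first chain follows from (i) and $\mathrm{Tr}(A^i)\ge\rho^i$. Also $\mathrm{Tr}(P_\Lambda^2)\le K\sum_i\Lambda_i^2\mathrm{Tr}(A^{2i})\le W$.

(iii) We have
$$n\rho_{\min}(\Theta)\|s\|^2\le\|P_sf\|^2\le\|P_s\|_{\rm op}\sum_i|s_i|\,f^TA^if\le n\|P_s\|_{\rm op}\|s\|\,\rho(\Theta)\|\Lambda\|.$$
Hence $\|s\|\le\mathrm{Cond}(R)\,\mathrm{Cond}(D)\,\|\Lambda\|\,\|P_s\|_{\rm op}$. We conclude with $1\le\|\Lambda\|\rho^i$. ∎

### A.2. Comparison with pure noise

**Lemma A.2.** *There is a vector $\zeta$, distributed as $(|\xi_1|,\dots,|\xi_n|)$, such that $\tau\zeta_j\le|Y_j|$ for all $j$. In particular, $\tau d(\zeta)\le d(Y)$ and $\tau\|P_s\zeta\|\le\|P_sY\|$ for all $s$.*

*Proof.* Let $F_j$ and $F$ be the distribution functions of $|Y_j|$ and $|\xi_1|$. A centered interval has the largest Gaussian measure among intervals of a given length, so $F_j(t)\le F(t/\tau)$. Take $\zeta_j=F^{-1}(F_j(|Y_j|))$. The last two claims hold because all the matrices involved are diagonal. ∎

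Since $d$ ignores the signs of the coordinates, $(\|\zeta\|,d(\zeta))$ has the law of $(\|\xi\|,d(\xi))$.

### A.3. Deviation inequalities

We use the following consequences of Lemma 1 of Laurent and Massart (2000). For $S$ positive semi-definite and $x>0$, each of the events
$$\{\xi^TS\xi>(1+2\sqrt x+2x)\mathrm{Tr}\,S\},\quad\{\|\xi\|^2>n+2\sqrt{nx}+2x\},\quad\{\|\xi\|^2<n-2\sqrt{nx}\}$$
has probability at most $e^{-x}$.

Write $\ell=\ell_\gamma$. Let $\mathcal E$ be the event on which
$$\varepsilon^TS\varepsilon\le\ell\tau^2\,\mathrm{Tr}\,S\quad\text{for }S\in\{A,\dots,A^{2K},\Pi,\Pi_+\},$$
and on which $\|\varepsilon\|/\tau$ and $\|\zeta\|$ both lie within $\sqrt\ell$ of $\sqrt n$. Taking $x=\ln(8K/\gamma)$ and a union bound over $2K+6\le8K$ events gives $\mathbb P(\mathcal E)\ge1-\gamma$.

**Lemma A.3.** *Suppose that Assumption A.1 holds. On $\mathcal E$, for all $u\in\mathbb R^K$,*
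$$\|P_u\varepsilon\|^2\le\ell\tau^2K\sum_iu_i^2\,\mathrm{Tr}(A^{2i})\le\ell\tau^2N(u)^2,\tag{5}$$
$$\|Y-P_uY\|\ge\tau\big(\sqrt n-3\sqrt{\ell W}-\sqrt\ell\,N(u)\big).\tag{6}$$
*If $h\ge1$ and $\|x-Y\|\le\sqrt h\,d(Y)$, then*
$$\|x-f\|\le\sqrt h\,\big(b+2\tau\sqrt n+3\tau\sqrt{\ell W}\big).\tag{7}$$
*If $W\le n$, then*
$$\hat\tau^2W\le\|QY\|^2\,\frac Wn\le2b^2\,\frac Wn+18\,\ell\tau^2W.\tag{8}$$

*Proof.* Inequality (5) follows from the Cauchy–Schwarz inequality. Applying $I-\Pi_+$ gives $\|Y-P_uY\|\ge\|\varepsilon\|-\|\Pi_+\varepsilon\|-\|P_u\varepsilon\|$. This proves (6), since $1+\sqrt{K+1}\le3\sqrt W$. Finally, $\|\varepsilon\|\le\tau\sqrt n+\tau\sqrt{\ell W}$, so
$$d(Y)\le\|QY\|\le b+\|\varepsilon\|+\|P_\Lambda\varepsilon\|\le b+\tau\sqrt n+2\tau\sqrt{\ell W}.$$
This gives (7) and (8). ∎

The next lemma is a small-ball argument in the spirit of Koltchinskii and Mendelson (2015).

**Lemma A.4.** *Suppose that $A$ has at least $K$ distinct positive eigenvalues. For any $f$, with probability at least $1-\gamma$,*
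$$\|P_sf\|^2+\tau^2\,\mathrm{Tr}(P_s^2)\le(6K/\gamma)^2\,\|P_sY\|^2\qquad\text{for all }s\in\mathbb R^K.$$

*Proof.* By homogeneity, take $\tau=1$. Let $x=(\gamma/4K)^2$, and call $j$ *bad* if $Y_j^2<x(1+f_j^2)$.

Each $j$ is bad with probability at most $2\sqrt x$. If $|f_j|\le1$, this follows by bounding the density of $Y_j$ by $(2\pi)^{-1/2}$. If $|f_j|>1$, the interval has half-length at most $\sqrt{2x}|f_j|\le|f_j|/2$, and the density on it is at most $(2\pi)^{-1/2}e^{-f_j^2/8}$.

Put $\mathbf e(\lambda)=(\lambda,\dots,\lambda^K)^T$ and $H=\sum_j(1+f_j^2)\,\mathbf e(\lambda_j)\mathbf e(\lambda_j)^T$, which is invertible. Let $H_{\rm bad}$ be the same sum over the bad indices. Then $\mathbb E\,\mathrm{Tr}(H^{-1}H_{\rm bad})\le2K\sqrt x=\gamma/2$. By Markov's inequality, $H_{\rm bad}\preceq H/2$ with probability at least $1-\gamma$. On this event,
$$\|P_sY\|^2\ge x\,s^T(H-H_{\rm bad})s\ge\frac x2\big(\|P_sf\|^2+\mathrm{Tr}(P_s^2)\big).\qquad∎$$

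## B. Proof of the lower bounds

Since $X$ has rank $n$, the vector $f$ ranges over $\mathbb R^n$. We write $\tilde f=X\tilde\beta$.

### B.1. Proof of Theorem 3.1

We may assume that some $\beta$ satisfies Assumption A.1. Then $A$ has at least $K$ distinct eigenvalues, and every $f$ with nonzero coordinates satisfies the assumption.

**Small noise.** Apply Lebesgue's differentiation theorem to the arctangents of the coordinates of $\tilde f$. For almost every $y$, it gives $\tilde f(y+\xi/k)\to\tilde f(y)$ in probability as $k\to\infty$. For a randomized estimator, we apply this for each value of the auxiliary variables and use Fubini's theorem.

Now use $\mathsf O(L,U,\delta)$ with $X\beta=y$ and $\tau=1/k$, and let $k\to\infty$. For almost every $y$, we obtain
$$\|\tilde f(y)-y\|\le\sqrt L\,d(y)\tag{9}$$
with probability at least $1-\delta$ over the randomization. If there is no randomization, (9) simply holds.

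**Large noise.** Fix $\beta$ satisfying Assumption A.1, and let $Y=f+\tau\xi$. Since $Y$ has a density, (9) holds at $y=Y$ almost surely, or with probability at least $1-\delta$ in the randomized case. It implies $\|\tilde f(Y)-f\|\ge\tau\|\xi\|-\sqrt L\,d(Y)$. Combining this with $\mathsf O(L,U,\delta)$ and dividing by $\tau$, we get
$$\|\xi\|-\sqrt L\,d(\xi+f/\tau)\le\big(Lb^2/\tau^2+nU(\beta)\big)^{1/2}\tag{10}$$
with probability at least $1-\delta$, or $1-2\delta$ in the randomized case.

By Fatou's lemma, (10) holds for infinitely many integers $\tau$ with at least the same probability. The function $d$ is an infimum of continuous functions, so $\limsup_{\tau\to\infty}d(\xi+f/\tau)\le d(\xi)$. Hence $Z_L\le U(\beta)$ on this event, which proves the theorem. ∎

### B.2. Proof of Theorem 3.2

In this proof, $c$ and $C$ are positive constants depending only on $(K,L)$.

**The design.** Let $a\in[\max(1/M,1/n),1/2]$, $\omega\in(0,1/2]$ and $\nu\ge8\sqrt K$, to be chosen later. Take $X=\sqrt n\,A^{1/2}$, where
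$$A=\mathrm{diag}(\lambda_1,\dots,\lambda_K,a,\dots,a),\qquad\lambda_k=1-\omega(k-1)/K\in(1/2,1].$$
Then $\rho=1$ and $\mathrm{Tr}(A^i)\le K+na\le Cna$.

**Two descriptions of the same data.** Let $f_0$ have its first $K$ coordinates equal to $M\nu$ and the others equal to zero. With $\xi'$ an independent copy of $\xi$, set
$$f_1=f_0+\sqrt{M^2-1}\,\xi',\qquad Y=f_1+\xi.$$
Then $Y$ follows model (1) with signal $f_0$ and $\tau=M$. Given $\xi'$, it follows the model with signal $f_1$ and $\tau=1$.

Let $\mathcal G$ be the event on which $\max_{k\le K}|\xi'_k|\le\nu/2$, $\xi'_n\neq0$ and $n/2\le\|\xi'\|^2\le2n$. The inequalities of Markov and Chebyshev give $\mathbb P(\mathcal G)\ge7/8$. On $\mathcal G$, the first $K$ coordinates of $f_1$ lie in $[M\nu/2,2M\nu]$, so Assumption A.1 holds. Moreover $\|f_1-f_0\|^2\ge3M^2n/8$, and hence
$$\|\tilde f-f_0\|^2+\|\tilde f-f_1\|^2\ge\frac3{16}M^2n.\tag{11}$$

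**The Krylov coordinates.** For $f_0$, the roots $\theta_k$ of Lemma A.1 are $\lambda_1,\dots,\lambda_K$. Thus $d(f_0)=0$ and $\|\Lambda\|\le\prod_k(1+1/\theta_k)\le3^K$.

For $f_1$, on $\mathcal G$, all roots of $q(x)=1-\sum_i\Lambda_ix^i$ are at least $a$, and at most one lies in $[a,1/2]$. Indeed, suppose that $\theta_1$ and $\theta_2$ both did. The polynomial $q(x)^2/((x-\theta_1)(x-\theta_2))$ would be nonnegative at the $K+1$ atoms of $\mu_{f_1}$, and its integral would be zero by orthogonality. It would then vanish at $K+1$ points, whereas it has at most $K$ distinct zeros. Therefore $\|\Lambda\|\le3^K/a$.

Since $aM\ge1$, we obtain on $\mathcal G$
$$\tau^2\|\Lambda\|^2K\sum_i\rho^i\,\mathrm{Tr}(A^i)\le CM^2na\tag{12}$$
for both pairs $(f_0,\tau=M)$ and $(f_1,\tau=1)$.

**Proof of (i).** Put $c_0=(32KL)^{-1/2}$ and choose
$$\omega=\frac12,\qquad a=\max\Big(\frac1M,\frac{8\sqrt K}{c_0\sqrt n}\Big),\qquad\nu=c_0a\sqrt n.$$
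These values are admissible because $n\ge2^{13}LK^2$. On $\mathcal G$,
$$L\,d(f_1)^2\le L\|(I-A/a)f_1\|^2\le\frac{4KLM^2\nu^2}{a^2}=\frac{M^2n}8.\tag{13}$$
For $f\in\{f_0,f_1\}$, with coordinates $f^{(j)}$,
$$n\Theta=\sum_{k\le K}(f^{(k)})^2\,\mathbf e(\lambda_k)\mathbf e(\lambda_k)^T+\Big(\sum_{j>K}(f^{(j)})^2\Big)\mathbf e(a)\mathbf e(a)^T.$$
The vectors $\mathbf e(\lambda_k)$ form a basis of $\mathbb R^K$ that depends only on $K$. On $\mathcal G$, the last term has norm at most $4M^2na^2=4M^2\nu^2/c_0^2$. So the eigenvalues of $n\Theta$ lie in $[cM^2\nu^2,CM^2\nu^2]$.

It follows that $\mathrm{Cond}(D)\le C$, $\mathrm{Cond}(R)\le C$ and $\rho_{\min}(R)\ge c$. By (12), both pairs have $\tau^2V\le CM^2na$. Both also satisfy Assumption A.3($c$), because
$$\tau^2K\,\mathrm{Tr}(A^{2i})\le M^2K(K+na^2)\le CM^2\nu^2.$$

Apply the assumed inequality to $(f_0,M)$, and conditionally on $\xi'$ to $(f_1,1)$. With probability at least $7/8-2\delta>0$, both inequalities hold together with $\mathcal G$. Then (11) and (13) give
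$$\frac3{16}M^2n\le\frac{M^2n}8+C\,\Gamma M^2na.$$
Hence $\Gamma\ge c/a\ge c\min(M,\sqrt n)$.

**Proof of (ii).** Choose $a=\omega=\max(1/M,1/n)$ and $\nu=8\sqrt K$. As $K\ge2$, on $\mathcal G$ we have
$$d(f_1)\le\|(I-A/a)(I-A)f_1\|\le2M\nu\sqrt K=16KM.$$
Thus $L\,d(f_1)^2\le M^2n/8$ again. By (12), both pairs have $\tau^2W\le CM^2na$. The last step of (i) now gives $\Gamma\ge c/a=c\min(M,n)$. ∎

## C. Ridge regularization

### C.1. Proof of Proposition 4.1

We prove that (3) holds on $\mathcal E$. Let $s=\hat u-\Lambda$. Since (4) is quadratic and minimal at $\hat u$,
$$J(\Lambda)=J(\hat u)+\|P_sY\|^2+vN(s)^2.$$
Substituting $Y=f+\varepsilon$ and dropping the term $vN(\hat u)^2$, we get
$$\|P_{\hat u}Y-f\|^2\le\|P_\Lambda Y-f\|^2+vW+2\langle\varepsilon,P_sY\rangle-\|P_sY\|^2-vN(s)^2.$$
As $(I-\Pi)P_sf=0$, we have
$$\langle\varepsilon,P_sY\rangle=\langle\Pi\varepsilon,P_sY\rangle+\sum_is_iz_i,\qquad z_i=\varepsilon^T(I-\Pi)A^i\varepsilon.$$
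Completing the squares yields
$$\|P_{\hat u}Y-f\|^2\le\|P_\Lambda Y-f\|^2+vW+\|\Pi\varepsilon\|^2+\frac1{vK}\sum_i\frac{z_i^2}{\rho^i\,\mathrm{Tr}(A^i)}.$$

By (5), the first term is at most $(1+\eta)b^2+2\ell\tau^2W/\eta$. The third is at most $\ell\tau^2K\le\ell\tau^2W$. For the last one,
$$|z_i|\le\varepsilon^TA^i\varepsilon+\|\Pi\varepsilon\|\,\|A^i\varepsilon\|\le\ell\tau^2\Big(\mathrm{Tr}(A^i)+\sqrt{K\rho^i\,\mathrm{Tr}(A^i)}\Big).$$
By Lemma A.1(ii), the last term is therefore at most
$$\frac{2\ell^2\tau^4}{vK}\sum_i\Big(\frac{\mathrm{Tr}(A^i)}{\rho^i}+K\Big)\le\frac{4\ell^2\tau^4}vW.\qquad∎$$

### C.2. Proof of Theorem 4.2

Let $\pi$ be the projection onto the ball of center $Y$ and radius $r=\sqrt L\,d(Y)$. With $x=X\hat\beta(\hat\tau^2)$, we have $X\hat\beta^{\rm proj}_L=\pi(x)$.

Let $z=(\|\varepsilon\|-r)_+=\|f-\pi(f)\|$. By convexity, $\langle x-\pi(x),\pi(x)-\pi(f)\rangle\ge0$. Hence
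$$\|x-f\|^2\ge\|\pi(x)-f\|^2+\|x-\pi(x)\|^2-2z\|x-\pi(x)\|\ge\|\pi(x)-f\|^2-z^2.\tag{14}$$

Write $\Omega=\Omega_L(\delta)$. We work on the intersection of $\mathcal E$ with $\{\|\zeta\|-\sqrt L\,d(\zeta)\le\sqrt{n\Omega}\}$, which has probability at least $1-\delta-\gamma$. There, Lemma A.2 gives
$$z\le\tau\sqrt{n\Omega}+2\tau\sqrt\ell.\tag{15}$$
Let $\eta\le1/2$. We distinguish three cases.

*Case 1: $W\ge\eta n$.* By (7), $\|\pi(x)-f\|\le\sqrt L\,\big(b+5\tau\sqrt{\ell W/\eta}\big)$.

*Case 2: $W<\eta n$ and $r\ge\eta\tau\sqrt n$.* Then $\hat\tau^2\ge\eta^2\tau^2/L$. By (14), (3) and (8),
$$\|\pi(x)-f\|^2\le(1+3\eta)b^2+z^2+25L\ell^2\eta^{-2}\tau^2W.$$

*Case 3: $r<\eta\tau\sqrt n$.* Since $\tau\sqrt n\le\|\varepsilon\|+\tau\sqrt\ell\le z+r+\tau\sqrt\ell$, we have $r\le2\eta(z+\tau\sqrt\ell)$. Therefore
$$\|\pi(x)-f\|\le z+2r\le(1+4\eta)z+2\tau\sqrt\ell.$$

Now insert (15) and use $(a+a')^2\le(1+\eta)a^2+2a'^2/\eta$. In all three cases,
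$$\|\pi(x)-f\|^2\le(1+25\eta)\big(Lb^2+n\tau^2\Omega\big)+CL\ell^2\eta^{-2}\tau^2W.$$
Replacing $\eta$ by $\eta/25$ ends the proof. ∎

### C.3. Proof of Theorems 4.3 and 4.4

Both theorems reduce to a comparison between the oracle residual $QY$ and the PLS residual.

**Lemma C.1.** *Let $1\le L_0<h<L$ and $\kappa\ge\sqrt\ell$. Suppose that Assumption A.1 holds, that $\mathcal E$ occurs, and that*
$$\|QY\|\le\sqrt{L_0}\,d(Y)+\kappa\tau\sqrt W.\tag{16}$$
*Then $\|X\hat\beta^{\rm cal}_h-f\|^2\le Lb^2+C(\kappa^2+\ell^2)\tau^2W$, where $C$ depends only on $(L_0,h,L)$.*

*Proof.* Choose $c\in(0,1/10]$ such that $L_0(1+2c)^2+c^2\le h$ and $h+2c^2\le L$.

By construction, $\|X\hat\beta^{\rm cal}_h-Y\|\le\sqrt h\,d(Y)$. If $\kappa\sqrt W\ge c\sqrt n$, then (7) bounds the error by $\sqrt h\,\big(b+(3+2/c)\kappa\tau\sqrt W\big)$. This suffices because $h<L$.

Suppose now that $\kappa\sqrt W<c\sqrt n$. By (6), $\|QY\|\ge(1-4c)\tau\sqrt n$. So (16) gives $\sqrt{L_0}\,d(Y)\ge\tau\sqrt n/2$, and consequently
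$$\hat\tau^2\ge\frac{\tau^2}{4L_0},\qquad\|QY\|\le\sqrt{L_0}\,(1+2c)\,d(Y).$$
Comparing $J(\hat u)$ with $J(\Lambda)$, we find
$$\mathrm{RSS}(\hat\tau^2)\le\|QY\|^2+\hat\tau^2W\le\big(L_0(1+2c)^2+c^2\big)d(Y)^2\le h\,\mathrm{RSS}(0).$$
The rule therefore selects $\hat\beta(\hat\tau^2)$. Apply (3) with $\eta=\min(1,h-1)$, together with (8). The squared error is at most
$$(h+2c^2)b^2+\big(3\ell/\eta+18\ell+16L_0\ell^2\big)\tau^2W.\qquad∎$$

It remains to verify (16). Write the PLS fit as $P_\Lambda Y+P_{\hat s}Y$. Then $P_{\hat s}Y$ is the orthogonal projection of $QY$ onto $[X\hat G]$, so
$$\|QY\|^2=d(Y)^2+\|P_{\hat s}Y\|^2,\qquad\|P_{\hat s}Y\|^2=\langle QY,P_{\hat s}Y\rangle.\tag{17}$$

**Proof of Theorem 4.3.** By homogeneity, take $\tau=1$. Consider the random linear form
$$\psi(s)=\langle QY,P_sY\rangle-\zeta^TP_s\zeta.$$
Since $f^TQP_sf=0$,
$$\psi(s)=2\varepsilon^TQP_sf+\big[\varepsilon^TQP_s\varepsilon-\mathrm{Tr}(QP_s)\big]-\mathrm{Tr}(P_\Lambda P_s)-\big[\zeta^TP_s\zeta-\mathrm{Tr}(P_s)\big].$$
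Equip $\mathbb R^K$ with the Euclidean norm given by $|s|_*^2=\|P_sf\|^2+\mathrm{Tr}(P_s^2)$. By Lemma A.1(ii), $\|Q\|_{\rm op}\le2\sqrt W$. For $|s|_*=1$, the four terms above thus have $L^2$ norms at most $4\sqrt W$, $2\sqrt{2W}$, $\sqrt W$ and $\sqrt2$. So $\mathbb E\,\psi(s)^2\le100W$. Summing over an orthonormal basis gives
$$\mathbb E\sup_{|s|_*\le1}\psi(s)^2\le100KW.$$
By Markov's inequality and Lemma A.4, with probability at least $1-2\gamma$,
$$|\psi(s)|\le\kappa\sqrt W\,\|P_sY\|\quad\text{for all }s,\qquad\kappa=60(K/\gamma)^{3/2}.$$

By Lemma A.2, $\zeta^TP_s\zeta\le g(\zeta)\|P_s\zeta\|\le g(\zeta)\|P_sY\|$. Hence (17) gives $\|P_{\hat s}Y\|\le g(\zeta)+\kappa\sqrt W$, and
$$\|QY\|\le\sqrt{d(Y)^2+g(\zeta)^2}+\kappa\sqrt W.$$
Since $L^*(\delta)\le L_0$, with probability at least $1-\delta$ we have
$$g(\zeta)^2\le(L_0-1)\,d(\zeta)^2\le(L_0-1)\,d(Y)^2.$$
So (16) and $\mathcal E$ hold together with probability at least $1-\delta-3\gamma$. Note that $\kappa\ge\ell$. We apply Lemma C.1 and replace $\gamma$ by $\gamma/3$. ∎

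**Proof of Theorem 4.4.** Take $\gamma=\delta$, so that $t=9\ell$, and work on $\mathcal E$. By (5) and Assumption A.3($t$), for all $s$,
$$\|P_s\varepsilon\|^2\le\frac n9\,\rho_{\min}(R)\,s^TDs\le\frac19\|P_sf\|^2.$$
Hence $\|P_s\varepsilon\|\le\frac12\|P_sY\|$. Since $\Pi Qf=0$ and $(I-\Pi)P_sf=0$,
$$\langle QY,P_sY\rangle=\langle\Pi Q\varepsilon,P_sY\rangle+\langle(I-\Pi)QY,P_s\varepsilon\rangle.$$
Moreover $\|\Pi Q\varepsilon\|\le\|\Pi\varepsilon\|+\|P_\Lambda\varepsilon\|\le2\tau\sqrt{\ell W}$. By (17), $\|P_{\hat s}Y\|\le2\tau\sqrt{\ell W}+\frac12\|QY\|$, and then
$$\|QY\|^2\le d(Y)^2+\tfrac13\|QY\|^2+16\,\ell\tau^2W.$$
This gives (16) with $L_0=3/2$ and $\kappa=5\sqrt\ell$. We conclude by Lemma C.1 with $h=7/4$ and $L=2$. ∎

### C.4. Proof of Corollary 4.5

(i) For $\tau\in[1,M]$ and $v=M$, both $v$ and $\tau^4/v$ are at most $M\tau^2$. Apply (3) with $\eta=1$ and $\gamma=\delta$.

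(ii) We have $nZ_1\le g(\xi)^2\le\|\xi\|^2$. Markov's inequality therefore gives $\Omega_1(\delta/2)\le2/\delta$.

Next, let $\gamma=\delta/4$. By Lemma A.4 with $f=0$ and Markov's inequality, with probability at least $1-\delta/2$,
$$\|P_s\|_{\rm op}\le\frac{6K}\gamma\|P_s\xi\|\ \text{ for all }s,\qquad\sum_i\xi^TA^i\xi\le\frac1\gamma\sum_i\mathrm{Tr}(A^i).$$
On this event, for any $\beta$ satisfying Assumption A.1, Lemma A.1(iii) gives
$$\xi^TP_s\xi\le\frac{\|s\|}\gamma\sum_i\mathrm{Tr}(A^i)\le\frac{6V(\beta)}{\gamma^2}\|P_s\xi\|.$$
Thus $g(\xi)\le96V(\beta)/\delta^2$. Altogether, $n\Omega_1(\delta/2)\le C_\delta\min(V^2,n)$. Apply Theorem 4.2 with $L=\eta=1$ and with both error probabilities equal to $\delta/2$. ∎

### C.5. Proof of Proposition 4.6

(i) Let $k=n-\mathrm{rank}(X)\ge1$ and $v=\|Y-XX^+Y\|^2/k$. The variable $v/\tau^2$ has law $\chi^2_k/k$. It is bounded away from $0$ and $\infty$ in probability, uniformly in $k$. Since (3) holds simultaneously for all $v$, the claim follows.

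(ii) Take $\gamma=\delta$ and
$$v=\min\big\{\|Y-P_uY\|^2/n:\ N(u)^2\le n/(64\ell)\big\}.$$
On $\mathcal E$, (6) gives $v\ge\tau^2/4$. The vector $\Lambda$ is feasible, so (8) gives $vW\le b^2/2+18\ell\tau^2W$. Apply (3) with $\eta=1/2$. ∎

## D. Proof of Theorem 5.1

Since $\|\xi\|^2/n\to1$, it suffices to show that $d(\xi)^2/n\to1/L_\infty$ in probability. Put $\hat\mu=n^{-1}\sum_{j>K}\xi_j^2\delta_{\lambda_j}$. Then
$$\frac{d(\xi)^2}n=\min_{\deg q\le K,\ q(0)=1}\Big(\int q^2\,d\hat\mu+\frac1n\sum_{k\le K}\xi_k^2\,q(\lambda_k)^2\Big).\tag{18}$$
By Chebyshev's inequality, each moment of $\hat\mu$ converges in probability to that of $\mu$.

**Upper bound.** Insert in (18) the polynomial that defines $L_\infty$. The last sum contributes $O_{\mathbb P}(n^{2m\vartheta-1})$, which tends to zero because $2m\vartheta<1$.

**Lower bound.** Let $\hat q$ be a minimizer in (18). Comparison with $q=1$ gives $\hat q(\lambda_k)=O_{\mathbb P}(\sqrt n)$ for $k\le K$. Interpolate $x\mapsto\hat q(n^\vartheta x)$ at the nodes $0,\lambda_1/n^\vartheta,\dots,\lambda_K/n^\vartheta$, whose limits are distinct. The coefficient of $x^i$ in $\hat q$ is then $O_{\mathbb P}(n^{1/2-i\vartheta})$, which tends to zero for $m<i\le K$.

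Thus $\hat q$ differs from its truncation at degree $m$ by $o_{\mathbb P}(1)$, uniformly on the support of $\hat\mu$. Consequently,
$$\frac{d(\xi)}{\sqrt n}\ge\Big(\min_{\deg q\le m,\ q(0)=1}\int q^2\,d\hat\mu\Big)^{1/2}-o_{\mathbb P}(1).$$
The minimum on the right is the reciprocal of the $(0,0)$ entry of the inverse of the matrix $(\int x^{i+j}d\hat\mu)_{0\le i,j\le m}$. The limit of this matrix is invertible because $\mu$ has infinite support. So the minimum converges to $1/L_\infty$.

**Gaussian designs.** With $T$ an $n\times p$ standard Gaussian matrix, we can write
$$A=\frac{TT^T}n+n^{\vartheta}\sum_{k\le K}c_k\frac{(Tv_k)(Tv_k)^T}n.$$
Almost surely, $\|TT^T/n\|_{\rm op}$ is bounded, and the spectral distribution of $TT^T/p$ converges to the Marchenko–Pastur law with mean 1 and ratio $1/\phi$ (Bai and Silverstein, 2010). The vectors $Tv_k/\sqrt n$ are asymptotically orthonormal. Weyl's inequalities and interlacing then give Assumption A.4.

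The value $L_\infty$ is unchanged by a dilation of $\mu$, so we may compute it for this Marchenko–Pastur law. Its monic orthogonal polynomials satisfy
$$\pi_0=1,\qquad\pi_1=x-1,\qquad\pi_{k+1}=(x-1-\phi^{-1})\pi_k-\phi^{-1}\pi_{k-1},$$
and $\|\pi_k\|^2=\phi^{-k}$. By induction, $\pi_k(0)=(-1)^k$. Expanding $q$ in this basis gives
$$L_\infty=\sum_{k=0}^m\frac{\pi_k(0)^2}{\|\pi_k\|^2}=\sum_{k=0}^m\phi^k.\qquad∎$$

Without spikes, this last computation is the known limit of the MINRES residual on Wishart matrices (Paquette and Trogdon, 2023).
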